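# Exact Sample Complexity for Stable Matrix Recovery without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much is known about how many random measurements suffice to recover a structured matrix stably. For a prescribed level of stability, the exact number is known for convex cones, but general nonconvex models have only had bounds. This paper determines the number of Gaussian measurements, up to a factor $1+o(1)$, for every constraint set with small covering numbers and every fixed noise amplification. We introduce a family of bounds that contains both Gordon's inequality and the union bound. We prove that it becomes exact once the set is cut into a bounded number of pieces. No convexity, symmetry or product structure is assumed. In particular, we obtain a variational formula for the lower restricted isometry constant of low-rank matrices.

## 1 Introduction

A matrix with few degrees of freedom, such as a sparse or low-rank one, can be identified from far fewer linear measurements than it has entries. With noisy data, one needs an error $\delta$ in the measurements to cause an error of at most $\varepsilon$ in the matrix. For a Gaussian measurement operator $G$ with $m$ rows, this is governed by $\min_{x\in T}\|Gx\|$, where $T$ is a set of normalized differences of admissible matrices.

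One line of work estimates this minimum through the Gaussian width $w(T)$. For unit vectors, Gordon's inequality [1] gives the approximate lower bound $\sqrt m-w(T)$. It underlies the standard guarantees for convex relaxation [2], and it is sharp for convex cones [3, 4, 5].

A second line studies decoders that use the nonconvex constraint set itself. Li, Lee and Bresler [6] proved by a covering argument that some stability holds as soon as $m$ exceeds the dimension of the set; see also Riegler et al. [7]. These results do not determine how many measurements a given level $(\delta,\varepsilon)$ requires.

The minimum concentrates for every $T$ (see [8]), so the difficulty is to locate it. Bounds for sparse vectors appear in [9]. Stojnic [10] proposed a hierarchy of lifted Gordon bounds, with parameters fixed by stationarity equations, in the spirit of the Parisi formula for spin glasses [11, 12]. The proofs of Parisi formulas known to us use a product or spherical structure, which a general constraint set lacks.

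Our contributions are the following: (i) we determine $\min_T\|Gx\|$ up to $o(\sqrt m)$, uniformly over sets satisfying a covering assumption of the kind used in [6]; (ii) we deduce the exact sample complexity of stable recovery; (iii) we simplify the formula for group orbits and low-rank matrices.

The proof borrows Guerra's interpolation [11], Mourrat's view of the free energy as a function of an external field [13, 14], the control representation of Auffinger and Chen [15], and a covariance estimate in the style of stochastic localization [16]. It has two new steps. First, every set splits into boundedly many pieces whose free energies are nearly smooth. Second, repeating this splitting along the interpolation makes the interpolation exact.

## 2 Problem Statement

### 2.1 Notations

We identify $\mathbb R^{n_1\times n_2}$ with $\mathbb R^N$ and write $\|\cdot\|$ for the Euclidean (Frobenius) norm. For a set $S$, put $h_S(y)=\sup_{x\in S}\langle y,x\rangle$ and $w(S)=\mathbb Eh_S(g)$, where $g$ is standard Gaussian. Put $\widehat S=\{x/\|x\|:x\in S\}$, and let $N_S(\rho)$ be the covering number of $S$.

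Throughout, $B$ is a standard Brownian motion with filtration $(\mathcal F_t)$. A *control* is a progressively measurable process $u$ with $\|u\|\le1$. We write $p_\#\nu$ for an image measure and $\delta_0$ for the point mass at $0$.

### 2.2 Matrix Recovery and Stability

We observe $GX_0+e$, where $X_0$ lies in a compact constraint set $\Omega$. As in [6], take $\mathcal D=\Omega-X_0$ for single point stability and $\mathcal D=\Omega-\Omega$ for uniform stability. Recovery is *stable at level* $(\delta,\varepsilon)$ if $X\in\mathcal D$ and $\|GX\|\le\delta$ imply $\|X\|<\varepsilon$. Define
$$T=\{X/\varepsilon:X\in\mathcal D,\ \|X\|\ge\varepsilon\},\qquad \tau=\delta/\varepsilon,\qquad M_m(T)=\mathbb E\inf_{x\in T}\|Gx\|^2 .$$
Stability is equivalent to $\min_T\|Gx\|>\tau$. If $\mathcal D$ is star-shaped about $0$, only the unit vectors of $T$ matter.

## 3 Covering Number and Lifted Width

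We make two assumptions.

**(A1)** The set $T$ is nonempty and compact, $1\le\|x\|\le D$ on $T$, and $N_{\widehat T}(\rho)\le(3/\rho)^d$ for $0<\rho\le1$.

**(A2)** The entries of $G\in\mathbb R^{m\times N}$ are i.i.d. $N(0,1)$.

The covering bound always holds with $d=N$. For matrices of rank at most $r$ it holds with $d=O(r(n_1+n_2))$ [17].

**Definition 3.1.** Let $\gamma:[0,1)\to[0,\infty)$ be bounded, nondecreasing and right-continuous, and put $\sigma(q)=(1+\int_q^1\gamma)^{-1}$. The *lifted width* of a set $S$ of unit vectors is
$$w_\gamma(S)=\sup_u\mathbb E\Big[h_S\Big(\int_0^1\sigma\,dB+\sqrt m\int_0^1\sigma'u\,dq\Big)-\frac{\sqrt m}2\int_0^1\sigma'\|u\|^2dq\Big],$$
where $u$ ranges over controls. Set
$$\Gamma_m(S,\gamma)=m+m\int_0^1\sigma(1-\sigma)\,dq-2\sqrt m\,w_\gamma(S),$$
$$\Gamma^K_m(T)=\sup\ \min_i\ \operatorname{dist}(0,S_i)^2\,\Gamma_m(\widehat S_i,\gamma_i).$$
The last supremum is over covers of $T$ by at most $K$ nonempty subsets $S_i$ and over functions $\gamma_i\le K$.

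These quantities involve only linear optimization over the pieces. For a step function $\gamma$, one computes $w_\gamma$ from $h_S(\int\sigma\,dB)$ by integrating out the Brownian increments backwards. A step of height $c$ uses the operation $Y\mapsto(c\sqrt m)^{-1}\log\mathbb Ee^{c\sqrt mY}$, or $Y\mapsto\mathbb EY$ if $c=0$.

Two choices give the classical bounds.

1. A constant $\gamma>0$ gives $\Gamma_m(S,\gamma)\ge(m\log(1+\gamma)-2\log|S|)/\gamma$ for finite $S$. This is the union bound.
2. For every $\gamma$ we have $w_\gamma\le\|\sigma\|_{L^2}\,w+\frac{\sqrt m}2(1-\sigma(0))$. Concentrating $\gamma$ near $1$ and optimizing its mass gives Gordon's bound $(\sqrt m-w(S))_+^2$ in the limit.

## 4 Main Results

**Theorem 4.1.** For all $D\ge1$ and $\kappa>0$ there is $K_0$ with the following property. For every $K\ge K_0$ there is $m_0$ such that, under (A1) and (A2) with $m\ge m_0$ and $d\le Dm$,
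$$|M_m(T)-\Gamma_m^K(T)|\le\kappa m .$$
The numbers $K_0$ and $m_0$ do not depend on $T$ or $N$.

The next result covers the regime in which the noise amplification of $G/\sqrt m$ stays bounded.

**Corollary 4.2.** For all $D\ge1$ and $\eta\in(0,1)$ there are $K,d_0,c>0$ such that the following holds. Assume (A1), (A2), $d\ge d_0$ and $d/D\le\tau^2\le Dd$, and put
$$m_*=\min\{m:\Gamma^K_m(T)\ge\tau^2\}.$$

1. If $m\ge(1+\eta)m_*$, recovery is stable at level $(\delta,\varepsilon)$ with probability at least $1-e^{-cd}$.
2. If $m\le(1-\eta)m_*$, it is stable at that level with probability at most $e^{-cd}$.

Symmetry removes the search over covers.

**Corollary 4.3.** Theorem 4.1 remains true with the following replacements for $\Gamma_m^K(T)$.

1. If $T$ is the orbit of a unit vector under a compact group of orthogonal maps, use $\sup_{\gamma\le K}\Gamma_m(T,\gamma)$.
2. If $T$ consists of the unit-norm matrices of rank at most $r\le\min(n_1,n_2)$, and $r(n_1+n_2)\le Dm$, use $\inf_c\sup_{\gamma\le K}\Gamma_m(O_c,\gamma)$.

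In the second case, $O_c$ is the set of matrices with singular values $c_1\ge\dots\ge c_r\ge0$, where $\|c\|=1$. Thus $h_{O_c}(Y)=\sum_ic_is_i(Y)$, where $s_i(Y)$ are the singular values of $Y$.

## 5 Proofs of Main Results

### 5.1 A Free Energy for Finite Sets

Fix $\beta\ge1$ and put $L=\beta^2$. Let $\mathcal Z$ be the compact space of distribution functions $\zeta$ of probability measures on $[0,L]$, with the $L^1$ metric. We identify each function with its measure.

A *system* consists of an integer $m$, a finite nonempty set $S$ of unit vectors, and weights $a:S\to\mathbb R$. Subsets inherit $m$ and $a$. With $f(y)=\log\sum_{x\in S}e^{a(x)+\sqrt m\langle y,x\rangle}$, its *free energy* is
$$\Phi(\zeta)=\frac1m\sup_u\mathbb E\Big[f\Big(B_L+\sqrt m\int_0^L\zeta u\,dt\Big)-\frac m2\int_0^L\zeta\|u\|^2dt\Big]-\frac L2.\tag{1}$$
A *profile* of a function $\Phi$ at $\zeta$ is a nondecreasing $p:[0,L]\to[0,1]$ such that
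$$\Phi(\tilde\zeta)\ge\Phi(\zeta)+\tfrac12\int(\tilde\zeta-\zeta)p\,dt\qquad\text{for all }\tilde\zeta\in\mathcal Z.\tag{2}$$

The four lemmas of this subsection are proved in the appendices.

**Lemma 5.1.** The free energy is convex, nondecreasing and $\frac12$-Lipschitz, and it has a profile at every point. We have $\Phi(\delta_0)=m^{-1}\log\sum_xe^{a(x)}$. In (1), $L$ can be replaced by any $t$ with $\zeta(t)=1$. If $S=S_1\cup\dots\cup S_J$ and $0<b<1$, then
$$\max_j\Phi_{S_j}\le\Phi\le\max_j\Phi_{S_j}+bL+\frac{\log J}{bm}.\tag{3}$$

Call a function $\Phi$ on $\mathcal Z$ *$\theta$-regular* if all positive step functions $\zeta_\pm\in\mathcal Z$ satisfy
$$\Phi(\zeta_+)+\Phi(\zeta_-)\le2\Phi\Big(\frac{\zeta_++\zeta_-}2\Big)+L\,\mathrm{TV}\Big(\frac{\zeta_+-\zeta_-}{\zeta_++\zeta_-}\Big)^2+\theta,\tag{4}$$
where TV is total variation on $(0,L]$. *Regular* means $0$-regular. For continuous $\Phi$, sampling on fine grids extends (4) to all $\zeta_\pm$ that are positive on $(0,L]$.

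**Lemma 5.2.** Suppose the free energy of a system violates (4) for some $\theta\ge0$ and some positive step functions $\zeta_\pm$. Then $S$ splits into two nonempty sets $S_\pm$ with $\Phi_{S_\pm}(\zeta_\pm)<\Phi(\zeta_\pm)-\theta/2$.

To *add a row* is to replace $a(x)$ by $a(x)-\beta\langle g,x\rangle^2/2$, with a fresh standard Gaussian vector $g$. Let $\Phi^j$ be the free energy after $j$ rows, and put $\Delta(\zeta)=m\,\mathbb E[\Phi^1(\zeta)-\Phi(\zeta)]$.

**Lemma 5.3.** We have $-\beta/2\le\Delta\le0$ and $\operatorname{Var}\Phi^j(\zeta)\le\beta^2j/m^2$.

For a probability measure $\lambda$ on $[0,1]$, define
$$\Lambda_\lambda(y)=\frac1\beta+1-\int\max(y,q)\,d\lambda(q)=\frac1\beta+\int_y^1\lambda([0,q])\,dq,\qquad H(\lambda)=\frac12\int_0^1\frac{dy}{\Lambda_\lambda(y)}.$$
This is a version of the Crisanti–Sommers functional [18]. Call $\zeta$ *admissible* if it maps some interval $[0,t_*]$ homeomorphically onto $[0,1]$.

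**Lemma 5.4.** Let $\frac12$-Lipschitz functions $\Phi_k$ converge uniformly to a regular $\Phi$. Let $\zeta^{(k)}$ converge to an admissible $\zeta$ with measure $\nu$, and let $p_k$ be a profile of $\Phi_k$ at $\zeta^{(k)}$.

1. $\Phi$ has a profile $p$ at $\zeta$, unique almost everywhere on $(0,t_*)$. If $t_k\to t\in(0,t_*)$ and $p$ is continuous at $t$, then $p_k(t_k)\to p(t)$.
2. Suppose also that the $\Phi_k$ come from systems with $m_k\to\infty$, and that $\zeta^{(k)}$ is a step function with values in $[m_k^{-1/2},1)$ on $[0,L)$. Then $\Delta_k(\zeta^{(k)})\to-H(p_\#\nu)$.

### 5.2 Limiting Free Energies

Let $\mathscr F$ be the set of locally uniform limits
$$F(\alpha,\zeta)=\lim\mathbb E\,\Phi^{\lfloor\alpha m\rfloor}(\zeta),\qquad(\alpha,\zeta)\in[0,\infty)\times\mathcal Z,$$
along sequences of systems with $m\to\infty$. By Lemmas 5.1 and 5.3, any sequence whose values at one point are bounded has a convergent subsequence. The set $\mathscr F$ is equi-Lipschitz, and it is closed under limits and addition of constants. Each $F(0,\cdot)$ is convex and, by Helly's theorem, has profiles.

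**Lemma 5.5.** Let $F\in\mathscr F$.

1. For $\eta>0$, the shift $F(\eta+\cdot,\cdot)$ belongs to $\mathscr F$.
2. For each point $(\alpha,\zeta)$ there is $\tilde F\in\mathscr F$ such that $\tilde F\le F$, equality holds at that point, and $\tilde F(0,\cdot)$ is regular.

*Proof.* Condition on the first $\lfloor\eta m\rfloor$ rows. By Lemma 5.3 and equicontinuity, the conditional expectations converge in probability, locally uniformly, to the shift. Choosing realizations of these rows proves the first claim.

The elements of $\mathscr F$ that lie below $F$ and agree with it at the given point form a nonempty compact set. Choose $\tilde F$ in this set minimizing $\sum_i2^{-i}\tilde F(0,\zeta^i)$, where $(\zeta^i)$ is dense in $\mathcal Z$.

If $\tilde F(0,\cdot)$ is not regular, its approximating systems eventually violate (4) with fixed $\zeta_\pm$ and fixed $\theta>0$. Split them by Lemma 5.2. By (3) and Lemma 5.3, along a subsequence one of the two parts has the same limit at $(\alpha,\zeta)$. Its limiting function lies below $\tilde F$, strictly so at $(0,\zeta_+)$ or $(0,\zeta_-)$. This contradicts minimality. ∎

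### 5.3 Exact Interpolation

For a probability measure $\mu$ on $[0,1]$, put
$$\xi_\mu(q)=\int_0^1\Big(\frac1{\Lambda_\mu(y)}-\frac{\beta^{-1}+1-\max(y,q)}{2\Lambda_\mu(y)^2}\Big)dy .$$
Then $\xi_\mu'(0)=0$ and $\xi_\mu''=1/(2\Lambda_\mu^2)\in[\frac18,\frac L2]$. For every $\lambda$,
$$H(\lambda)-\int\xi_\mu\,d\lambda=\frac12\int_0^1\frac{(\Lambda_\lambda-\Lambda_\mu)^2}{\Lambda_\lambda\Lambda_\mu^2}\,dy\ge0.\tag{5}$$
For $s\in[0,1]$, let $\nu_{s,\lambda}=(2s\xi_\mu')_\#\lambda$, and define
$$\Psi_\mu(\Phi,s,\lambda)=\Phi(\nu_{s,\lambda})+s\int(q\xi_\mu'(q)-\xi_\mu(q))\,d\lambda(q),\qquad P(\Phi)=\min_\mu\Psi_\mu(\Phi,1,\mu).$$

**Lemma 5.6.** If $\Phi$ is $\frac12$-Lipschitz, then $\Psi_\mu(\Phi,1,\lambda)\ge P(\Phi)$ for all $\mu,\lambda$.

*Proof.* Put $\nu=\nu_{1,\lambda}$. Let $q_\pi(t)$ maximize $tq/2-\xi_\pi(q)$ on $[0,1]$. It is continuous in $(\pi,t)$, so Schauder's theorem gives a measure $\pi$ with $\pi=(q_\pi)_\#\nu$. By (5),
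$$\Psi_\mu(\Phi,1,\lambda)=\Phi(\nu)+\int\max_q\Big(\frac{tq}2-\xi_\mu(q)\Big)d\nu\ge\Phi(\nu)+\int\frac{tq_\pi(t)}2\,d\nu-H(\pi).$$
Now move the mass of $\nu$ above $t_1=2\xi_\pi'(1)$ down to $t_1$. The last integral decreases by $\frac12\int(t-t_1)_+d\nu$, and $\Phi$ increases by at most that amount. The resulting expression is $\Psi_\pi(\Phi,1,\pi)$. ∎

We now fix $\mu$ and drop it from $\xi$ and $\Psi$. Let $\mathcal S_n$ be the simplex of measures that are uniform on each of the $n$ equal subintervals of $[0,1]$. Its coordinates are the masses $\lambda_i$.

Given a profile $p$ at $\nu_{s,\lambda}$, put $\hat p(q)=p(2s\xi'(q))$ and
$$R=H(\hat p_\#\lambda)-\int\big[\xi(q)+\xi'(q)(\hat p(q)-q)\big]d\lambda(q).$$
Add and subtract $\int\xi(\hat p)\,d\lambda$. Then (5), the bounds on $\xi''$, and $|\Lambda_{\hat p_\#\lambda}-\Lambda_\lambda|\le\int|\hat p-q|\,d\lambda$ give
$$0\le R\le C_\beta\Big(\|\Lambda_\lambda-\Lambda_\mu\|_{L^2}^2+\int(\hat p-q)^2d\lambda\Big).\tag{6}$$

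**Lemma 5.7.** Fix $s_0,\omega>0$ and a compact set $\mathcal K$ in the interior of $\mathcal S_n$. For all sufficiently small $\eta$,
$$\big|\Psi(F(\eta,\cdot),s-\eta,\tilde\lambda)-\Psi(F(0,\cdot),s,\tilde\lambda)+\eta R\big|\le\omega\eta .$$
This holds uniformly over $F\in\mathscr F$ with $F(0,\cdot)$ regular, $s\in[s_0,1]$, $\lambda\in\mathcal K$, and $\tilde\lambda\in\mathcal S_n$ with $\|\tilde\lambda-\lambda\|\le\sqrt\eta$. Here $R$ is computed from a profile of $F(0,\cdot)$ at $\nu_{s,\lambda}$.

*Proof.* Consider a sequence of counterexamples with $\eta\to0$. After adding constants and passing to a subsequence, $F(0,\cdot)$ converges to a regular $\Phi$, and $s$ and $\lambda$ converge. The limit $\nu$ of $\nu_{s,\lambda}$ is admissible. Let $p$ be the profile of $\Phi$ there. We compute the limit of the difference quotient in three parts.

*Adding rows.* Put $\tilde\nu=\nu_{s-\eta,\tilde\lambda}$. Approximate $F$ by a system with very large $m$, and $\tilde\nu$ by a step function as in Lemma 5.4, both with error $o(\eta)$. Up to $o(1)$, the quotient $[F(\eta,\tilde\nu)-F(0,\tilde\nu)]/\eta$ is the average over $j<\eta m$ of the expected value of $\Delta$ after $j$ rows.

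By Lemma 5.3 and equicontinuity, $\sup|\Phi^j-\Phi|\to0$ in probability, uniformly in these $j$. Lemma 5.4 applies to every sequence of realizations along which this distance vanishes, and $\Delta$ is bounded. Hence the quotient tends to $-H(p_\#\nu)$.

*Moving the measure.* By (2), the difference $F(0,\tilde\nu)-F(0,\nu_{s,\tilde\lambda})$ lies between the two values of
$$\frac12\int\!\!\int_{2(s-\eta)\xi'(q)}^{2s\xi'(q)}\tilde p(t)\,dt\,d\tilde\lambda(q)$$
obtained from profiles $\tilde p$ at the two measures. By Lemma 5.4, after division by $\eta$ both tend to $\int\hat p\,\xi'd\lambda$.

*The explicit term* contributes $-\int(q\xi'-\xi)\,d\lambda$.

The three limits sum to $-\lim R$, again by Lemma 5.4. This is a contradiction. ∎

**Proposition 5.8.** Every $F\in\mathscr F$ satisfies $F(1,\delta_0)\le P(F(0,\cdot))$. If $F(0,\cdot)$ is regular, equality holds.

*Proof.* **Upper bound.** We claim that, for all $\mu$ and $\lambda$,
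$$\alpha\mapsto\Psi(F(\alpha,\cdot),1-\alpha,\lambda)\quad\text{is nonincreasing on }[0,1].\tag{7}$$
By continuity, it suffices to treat $\alpha\le1-s_0$ and $\lambda$ in the interior of some $\mathcal S_n$. Shift $F$ by $\alpha$, and apply Lemma 5.5 at the point $(\eta,\nu_{1-\alpha-\eta,\lambda})$. Applying Lemma 5.7 to $\tilde F$, with $R\ge0$, shows that the function in (7) increases by at most $\omega\eta$ from $\alpha$ to $\alpha+\eta$. Summing and letting $\omega\to0$ proves (7). Taking $\lambda=\mu$ gives the upper bound.

**Lower bound.** Let $F(0,\cdot)$ be regular, and let $\mu$ attain $P=P(F(0,\cdot))$. Fix $s_0\in(0,1)$ and $n\ge3$, and put $e_n=(\log n)/n$. Below, $C$ depends only on $\beta$ and $s_0$, while $C_n$ may also depend on $n$. On $\mathcal S_n$ define
$$\Pi(\lambda)=\|\Lambda_\lambda-\Lambda_\mu\|_{L^2}^2+\frac1n\sum_i\lambda_i\log(n\lambda_i).$$
The second term lies in $[0,e_n]$ and is $(1/n)$-strongly convex.

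Take a small $\eta$ dividing $1-s_0$, and start from $F_0=F$. Given $F_j$, let $\lambda^j$ minimize
$$J_j(\lambda)=\Psi(F_j(0,\cdot),1-j\eta,\lambda)+\Pi(\lambda),$$
and call the minimum $V_j$. Use Lemma 5.5 to choose $F_{j+1}\le F_j(\eta+\cdot,\cdot)$, with $F_{j+1}(0,\cdot)$ regular and with equality at $(0,\nu_{1-(j+1)\eta,\lambda^j})$.

All terms of $J_j$ other than the entropy are uniformly Lipschitz. Hence all the $\lambda^j$ lie in a compact set $\mathcal K$, interior to $\mathcal S_n$, that depends only on $\beta$ and $n$. Lemma 5.6 gives $V_0\ge P$.

*Step 1: smoothness at the minimizer.* Let $e$ be a small tangent vector to $\mathcal S_n$. The ratio of the distribution functions of $e$ and $\lambda^j$ is constant on the first subinterval and has total variation at most $C_n\|e\|$. Therefore (4), smoothness of $\Pi$ near $\mathcal K$, and $J_j(\lambda^j-e)\ge V_j$ yield
$$J_j(\lambda^j+e)\le V_j+C_n\|e\|^2.\tag{8}$$

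*Step 2: distance from $\mu$.* Let $\mu^n\in\mathcal S_n$ give the subintervals the same masses as $\mu$. Since $F_j\le F(j\eta+\cdot,\cdot)$, (7) gives
$$V_j\le J_j(\mu^n)\le\Psi(F(j\eta,\cdot),1-j\eta,\mu)+Ce_n\le P+Ce_n.\tag{9}$$
The function $J_j$ stays convex when the quadratic term of $\Pi$ is removed. Hence $J_j(\mu^n)\ge V_j+\|\Lambda_{\mu^n}-\Lambda_{\lambda^j}\|_{L^2}^2$, and so
$$\|\Lambda_{\lambda^j}-\Lambda_\mu\|_{L^2}^2\le E_j:=P-V_j+Ce_n .$$
We fix this constant large enough that also $E_j\ge e_n$.

*Step 3: the remainder.* Put $s=1-j\eta$. By (2), the terms of $J_j$ other than the entropy have a subgradient at $\lambda^j$ whose coordinates $\bar\phi_i$ are the subinterval averages of a function $\phi=\phi_1+\phi_2$. Here
$$\phi_1'(q)=s\xi''(q)(q-\hat p(q)),\qquad|\phi_2'|\le2\sqrt{E_j}.$$
By (8), every subgradient of $J_j$ at $\lambda^j$ vanishes on tangent vectors. Thus $\lambda_i^j\propto e^{-n\bar\phi_i}$, which implies $\int\phi\,d\lambda^j\le\min\phi+Ce_n$. On the other hand, monotonicity of $\hat p$ gives
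$$\phi(q)-\phi(\hat p(q))\ge\frac{s_0}{16}(q-\hat p(q))^2-2\sqrt{E_j}\,|q-\hat p(q)|.$$
Integrating shows that $\int(\hat p-q)^2d\lambda^j\le CE_j$. By (6), the remainder at $\lambda^j$ satisfies $R_j\le CE_j$.

*Step 4: the cost of passing to $F_{j+1}$.* Fix $\omega\in(0,1)$ and take $\eta$ small enough for Lemma 5.7. The choice of $F_{j+1}$ gives
$$J_{j+1}(\lambda^j)\ge V_j-\eta R_j-\omega\eta.$$
For $\|e\|\le\sqrt\eta$, the same lemma and (8) give
$$J_{j+1}(\lambda^j+e)\le J_j(\lambda^j+e)-\eta R_j+\omega\eta\le J_{j+1}(\lambda^j)+C_n\|e\|^2+2\omega\eta .$$
Taking $\|e\|=\sqrt{\omega\eta}$ shows that the subgradients of $J_{j+1}$ at $\lambda^j$ have norm at most $C_n\sqrt{\omega\eta}$. By strong convexity,
$$V_{j+1}\ge J_{j+1}(\lambda^j)-C_n\omega\eta\ge V_j-\eta R_j-C_n\omega\eta .$$

*Conclusion.* We have shown $E_{j+1}\le(1+C\eta)E_j+C_n\omega\eta$, with $E_0\le Ce_n$. Choose $\omega\le e_n/C_n$. Then $E_j\le Ce_n$ when $j\eta=1-s_0$. By (9),
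$$P\le\Psi(F(1-s_0,\cdot),s_0,\mu)+Ce_n .$$
Letting $n\to\infty$ and then $s_0\to0$ gives $P\le F(1,\delta_0)$. ∎

### 5.4 Proofs of the Theorem and Corollaries

*Proof of Theorem 4.1.* It suffices to obtain an error $C_D\kappa m$.

**Finite sets.** Take weights $a=0$, and put $Z_S=\sum_{x\in S}e^{-\beta\|Gx\|^2/2}$. Proposition 5.8 and compactness give two statements for fixed $\beta$, each by passing to the limit of a sequence of counterexamples.

- **(a)** Uniformly over systems, $m^{-1}\mathbb E\log Z_S\le P(\Phi_S)+o(1)$.
- **(b)** There is $\theta>0$ such that, for large $m$, every $\theta$-regular system satisfies $m^{-1}\mathbb E\log Z_S\ge P(\Phi_S)-\kappa$.

Measures $\mu$ correspond to functions $\gamma\le\beta$ through $\mu([0,q])=\gamma(q)/\beta$ for $q<1$. Under this correspondence,
$$\Lambda_\mu=\frac1{\beta\sigma},\qquad t(q):=2\xi_\mu'(q)=\beta^2\int_0^q\sigma^2,\qquad H(\mu)=\frac\beta2\int_0^1\sigma .$$
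Integration by parts gives $\int q\,t(q)\,d\mu=t(1)+t(1)/\beta-\beta$. Change time by $t(q)$ in (1), and use $0\le f-\sqrt m\,h_S\le\log|S|$. This gives
$$0\le\Psi_\mu(\Phi_S,1,\mu)+\frac\beta{2m}\Gamma_m(S,\gamma)\le\frac{\log|S|}m .\tag{10}$$
We also have
$$0\le\mathbb E\log Z_S+\frac\beta2M_m(S)\le\log|S|.\tag{11}$$

**Sets of unit vectors.** Let $V=\{v\in T-T:\|v\|\le\rho\}$. Dudley's bound, Chevet's inequality and Gaussian concentration [19] give
$$w(V)\le C\rho\sqrt{d\log(6/\rho)},\qquad\mathbb E\sup_V\|Gv\|^2\le C(w(V)^2+\rho^2m).$$
Lifted widths of subsets of $T$ at Hausdorff distance at most $\rho$ differ by at most $w(V)+\rho\sqrt m$. Choose $\rho=\rho(\kappa,D)$ so that their values of $M_m$ and of $\Gamma_m(\cdot,\gamma)$ differ by at most $\kappa m$. Take a $\rho$-net $T_0\subset T$ with $\log|T_0|\le Am$, where $A=A(\kappa,D)\ge1$.

Apply (a), (10) and (11) to $T_0$ with $\beta\ge\max(K,A/\kappa)$. For large $m$ this gives
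$$M_m(T)\ge\Gamma_m(T,\gamma)-C\kappa m\qquad\text{for all }\gamma\le K.\tag{12}$$

For the converse, take $\beta=\max(1,A/\kappa)$ and $\theta$ from (b). Starting from $T_0$, split by Lemma 5.2 every piece that is not $\theta$-regular. All the free energies take values in $[-L/2,A]$. On passing to either part, their sum over a fixed finite $(\theta/4)$-net of $\mathcal Z$ drops by at least $\theta/4$. The procedure therefore stops with a number of pieces bounded in terms of $\kappa$ and $D$.

By (b), (10) and (11), each final piece $S$ has a function $\gamma\le\beta$ with
$$\Gamma_m(S,\gamma)\ge M_m(S)-C\kappa m\ge M_m(T)-C\kappa m .$$
The $\rho$-neighborhoods of the pieces in $T$ cover $T$, and they satisfy the same final bound with a larger $C$.

**General sets.** Given a cover by $K$ sets $S_i$, apply (12) to the closure of each $\widehat S_i$. By the Gaussian Poincaré inequality, $\inf_{S_i}\|Gx\|^2$ has variance at most $4D^4m$. Hence
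$$M_m(T)\ge\min_iM_m(S_i)-2KD^2\sqrt m,$$
and so $M_m(T)\ge\Gamma^K_m(T)-C_D\kappa m$ for large $m$.

Conversely, cut $T$ into boundedly many shells on which the norm varies by a factor of at most $1+\kappa$. Apply the converse above to the radial projection of each shell, and pull back the pieces. This gives $\Gamma_m^{K_0}(T)\ge M_m(T)-C_D\kappa m$ with $K_0=K_0(\kappa,D)$. Finally, $\Gamma_m^K$ is nondecreasing in $K$. ∎

*Proof of Corollary 4.2.* Since $w_\gamma\ge0$, we have $\Gamma_m^K\le\frac54D^2m$. Also $\Gamma_m(\widehat T,0)=m-2\sqrt m\,w(\widehat T)$ and $w(\widehat T)\le C\sqrt d$. Hence $c_Dd\le m_*\le C_Dd$.

Theorem 4.1, with a larger $D$, gives $M_{m_*}\ge\tau^2-\kappa m_*$ and $M_{m_*-1}\le\tau^2+\kappa m_*$. Averaging over subsets of rows shows that $M_m/m$ is nondecreasing. For small $\kappa$ and large $d$, it follows that $M_m\ge(1+\eta/2)\tau^2$ in the first case and $M_m\le(1-\eta/2)\tau^2$ in the second. Since $\min_T\|Gx\|$ is $D$-Lipschitz in $G$, Gaussian concentration finishes the proof. ∎

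*Proof of Corollary 4.3.* For an orbit, one inequality is (12). For the other, take a cover from Theorem 4.1 and close its pieces. One piece $S_i$ has invariant measure at least $1/K$. With positive probability, $O(KAm)$ random group translates of $S_i$ cover $T_0$. The quantity $\Gamma_m$ is rotation invariant and decreases with the set. Thus (3) and (10), with $\beta\ge\max(K,A/\kappa)$, give
$$\Gamma_m(T_0,\gamma_i)\ge\Gamma_m(S_i,\gamma_i)-C\kappa m.$$
The same holds for $T$ with a larger $C$, which proves the first claim.

For low-rank matrices, a $\rho$-net of singular value vectors has $e^{O(r)}=e^{o(m)}$ elements, because $r^2\le Dm$. The corresponding orbits are $\rho$-dense in $T$. Gaussian concentration gives $|M_m(T)-\inf_cM_m(O_c)|\le2\kappa m$ for large $m$. Now apply the first claim. ∎

## 6 Conclusions

For Gaussian measurements and fixed noise amplification, lifted widths determine the sample complexity of stable recovery up to a factor $1+o(1)$, whether or not the constraint set is convex. The formula is variational, and the proof gives no rate of convergence. Rank-1 measurements and unbounded noise amplification are not covered.

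## Appendix A: Proofs of the Free Energy Bounds

Let $\zeta$ equal $\zeta_i>0$ on $[t_i,t_{i+1})$, where $0=t_0<\dots<t_k=L$. Put $\zeta_{-1}=0$ and $\zeta_k=1$. Define $U(L,\cdot)=f$ and
$$U(t,y)=\zeta_i^{-1}\log\mathbb E\exp\big(\zeta_iU(t_{i+1},y+B_{t_{i+1}}-B_t)\big),\qquad t_i\le t<t_{i+1}.$$
Then $\partial_tU+\frac12\operatorname{tr}\nabla^2U+\frac12\zeta\|\nabla U\|^2=0$.

Write $U_i=U(t_i,B_{t_i})$. Let $Q$ be the law of $(B,x)$ whose density with respect to Wiener measure times counting measure is
$$e^{\sum_{i<k}\zeta_i(U_{i+1}-U_i)}\,e^{a(x)+\sqrt m\langle B_L,x\rangle-U_k}=e^{a(x)+\sqrt m\langle B_L,x\rangle-\sum_{i\le k}(\zeta_i-\zeta_{i-1})U_i}.\tag{13}$$
Put $z_t=\mathbb E_Q[x\mid\mathcal F_t]$ and $C_t=\operatorname{Cov}_Q(x\mid\mathcal F_t)$. Differentiating the recursion gives $\nabla U(t,B_t)=\sqrt m\,z_t$ and
$$\nabla^2U(t,B_t)=\mathbb E_Q[\nabla^2U(t_{i+1},B_{t_{i+1}})\mid\mathcal F_t]+m\zeta_i\operatorname{Cov}_Q(z_{t_{i+1}}\mid\mathcal F_t).$$
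At time $L$ the Hessian is $mC_L$. Backward induction therefore gives
$$\nabla^2U(t,B_t)\succeq m\zeta(t)C_t.\tag{14}$$
In particular, $U(t,\cdot)$ is convex and $\sqrt m$-Lipschitz. By Girsanov's theorem and Itô's formula, there is a $Q$-Brownian motion $W$ with
$$dU(t,B_t)=\tfrac m2\zeta\|z_t\|^2dt+\sqrt m\langle z_t,dW\rangle,\qquad dz_t=m^{-1/2}\nabla^2U\,dW.\tag{15}$$

*Proof of Lemma 5.1.* As in [15], Itô's formula shows that the expectation in (1) equals
$$U(0,0)-\frac m2\mathbb E\int\zeta\|u-\nabla U/\sqrt m\|^2dt,$$
with $\nabla U$ evaluated along the controlled path. Hence $m\Phi(\zeta)=U(0,0)-mL/2$, and the optimal path has the law of $B$ under $Q$.

Next write $f(y)$ as the maximum of $\sum_x\pi(x)(a(x)+\sqrt m\langle y,x\rangle-\log\pi(x))$ over probability vectors $\pi$, and optimize over $u$. As in [14], this gives
$$\Phi(\zeta)=\sup_\pi\Big\{c(\pi)+\frac12\int\zeta(t)\,\mathbb E\Big\|\mathbb E\Big[\sum_x\pi(x)x\Bigm|\mathcal F_t\Big]\Big\|^2dt\Big\},$$
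where $\pi$ is $\mathcal F_L$-measurable and $c(\pi)$ does not depend on $\zeta$. Convexity, monotonicity and the Lipschitz bound follow. At a positive step function, the optimizer shows that $p(t)=\mathbb E_Q\|z_t\|^2$ is a profile. Helly's theorem gives profiles elsewhere.

If $\zeta(t)=1$, then $U(t,\cdot)=f+m(L-t)/2$. This proves the claims about $\delta_0$ and $L$.

For (3), replace $\zeta$ by $\max(\zeta,b)$, which changes $\Phi$ by at most $bL/2$. The quantity $e^{bU}$ is subadditive in $S$ at time $L$, and Minkowski's inequality preserves subadditivity through the recursion. ∎

We next compare two step functions. Let $\tilde\zeta\in\mathcal Z$ be a positive step function on the same grid, refining the grid if necessary. Put
$$Y=\sum_{i<k}(1-\zeta_i/\tilde\zeta_i)(U_{i+1}-U_i).$$
Then, for nonempty $\tilde S\subset S$,
$$m[\Phi_{\tilde S}(\tilde\zeta)-\Phi(\zeta)]\le\log\mathbb E_Q[e^Y1_{x\in\tilde S}],\qquad m[\Phi(\tilde\zeta)-\Phi(\zeta)]\ge\tilde\zeta_0^{-1}\log\mathbb E_Qe^{\tilde\zeta_0Y}.\tag{16}$$

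To see this, let $\tilde U_i$ be the recursion for $(\tilde S,\tilde\zeta)$. Let $Y_i$ be the sum of the first $i$ terms of $Y$, and put $N_i=\tilde U_i-U_i+Y_i$. By (13),
$$\mathbb E_Q[e^{\tilde\zeta_iN_{i+1}}\mid\mathcal F_{t_i}]=e^{\tilde\zeta_iN_i}.$$
By Jensen's inequality, $e^{N_i}$ is a submartingale and $e^{\tilde\zeta_0N_i}$ is a supermartingale. Since $e^{N_k}=e^YQ(x\in\tilde S\mid\mathcal F_L)$, both bounds follow.

*Proof of Lemma 5.2.* Let $\zeta$ be the harmonic mean of $\zeta_\pm$, and put $\varrho=(\zeta_+-\zeta_-)/(\zeta_++\zeta_-)$. Then $1-\zeta/\zeta_\pm=\pm\varrho$, so the variables in (16) for $\zeta_\pm$ are $\pm Y$. Summation by parts shows that $Y$ is $\sqrt{mL}\,\mathrm{TV}(\varrho)$-Lipschitz in the standardized Brownian increments.

Each $U_i$ is convex. By the right side of (13), the law of these increments *conditional on $x$* therefore has a log-concave density relative to the standard Gaussian. The Bakry–Émery and Herbst bounds [20] give
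$$\log\mathbb E_Q[e^{\pm Y}\mid x]\le\pm\mathbb E_Q[Y\mid x]+\tfrac12mL\,\mathrm{TV}(\varrho)^2.$$
Put $c=(\Phi(\zeta_+)-\Phi(\zeta_-))/2$, $S_+=\{x:\mathbb E_Q[Y\mid x]\le mc\}$ and $S_-=S\setminus S_+$. By (16),
$$\Phi_{S_\pm}(\zeta_\pm)\le\Phi(\zeta)\pm c+\tfrac12L\,\mathrm{TV}(\varrho)^2<\Phi(\zeta_\pm)-\theta/2 .$$
The last step uses $\zeta\le(\zeta_++\zeta_-)/2$ and the failure of (4). In particular, neither part equals $S$, so both are nonempty. ∎

## Appendix B: Proofs of the Concentration Estimates

Suppose $0<\zeta_0<\dots<\zeta_{k-1}<1$. Let $(v_\ell)$ be the Ruelle cascade with these parameters, indexed by the leaves of a tree of depth $k$. Attach independent Brownian increments to the edges, and let $B^\ell$ be the path to the leaf $\ell$. Write $\langle\cdot\rangle_*$ for averages over independent samples $(\ell,x)$ with weights proportional to $v_\ell e^{a(x)+\sqrt m\langle B_L^\ell,x\rangle}$. Write $\ell\wedge\ell'$ for the depth of the last common ancestor.

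We use three standard properties of cascades (see [21] and [22, Chapters 2 and 4]).

- **(R1)** $U(0,0)=\mathbb E\log\sum_\ell v_\ell e^{f(B^\ell_L)}$. The same holds for other edge marks and terminal functions with the required exponential moments.
- **(R2)** Under $\mathbb E\langle\cdot\rangle_*$, the array of common depths of the samples has the same law as under the weights $v_\ell$. In particular, $\ell\wedge\ell'=i$ with probability $\zeta_i-\zeta_{i-1}$.
- **(R3)** Given $\ell\wedge\ell'=i$, the pairs $(B^\ell,x)$ and $(B^{\ell'},x')$ each have law $Q$. Their paths agree until $t_i$, and the pairs are conditionally independent given that common path.

*Proof of Lemma 5.3.* By (R1), a row changes $m\Phi$ by the conditional expectation, given $g$, of
$$\log\langle e^{-\beta\langle g,x\rangle^2/2}\rangle_*.\tag{17}$$
This variable lies between $-\frac\beta2\langle\langle g,x\rangle^2\rangle_*$ and $0$. Its mean is therefore at least $-\beta/2$, and its second moment is at most $\beta^2$. The Efron–Stein inequality gives the variance bound. Both statements extend to all $\zeta$ by continuity. ∎

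*Proof of Lemma 5.4.* By Helly's theorem, every subsequence of $(p_k)$ has a further subsequence converging to a profile $p$ of $\Phi$. For $\chi\in C_c^\infty(0,1)$ and small $b$, the functions $\zeta\pm b\chi(\zeta)$ belong to $\mathcal Z$. By (2) and (4),
$$\Phi(\zeta+b\chi(\zeta))=\Phi(\zeta)+\frac b2\int\chi(\zeta)p\,dt+O(b^2).\tag{18}$$
The functions $\chi(\zeta)$ are dense in $L^1(0,t_*)$, so $p$ is unique almost everywhere there. Monotonicity now gives the first claim.

For the second claim, take $p_k(t)=\mathbb E_Q\|z_t\|^2$ and write $m=m_k$.

*Time averages concentrate.* Apply the second bound in (16) with $\tilde\zeta=\zeta^{(k)}+b\chi(\zeta^{(k)})$. For small $b$ we have $\tilde\zeta_0\ge\frac12m^{-1/2}$. By Markov's inequality, with probability tending to one,
$$Y/m\le\Phi_k(\tilde\zeta)-\Phi_k(\zeta^{(k)})+m^{-1/4}.$$
By (15),
$$Y/m=\frac b2\int\chi(\zeta)\|z_t\|^2dt+O(b^2)+o_Q(1).$$
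Use (18) with both signs of $b$, and let $b\to0$. It follows that $\int\chi(\zeta)(\|z_t\|^2-p(t))\,dt\to0$ in probability. By density, the same holds with $\chi(\zeta)$ replaced by the indicator of any interval in $(0,t_*)$.

*Overlaps concentrate.* Let $s_k\to t$, a continuity point of $p$ in $(0,t_*)$, and let $b>0$ be small. Put $\omega_k=p_k(s_k+b)-p_k(s_k)$. Since $z$ is a martingale in the unit ball,
$$\mathbb E_Q\Big|\|z_{s_k}\|^2-\frac1b\int_{s_k}^{s_k+b}\|z_s\|^2ds\Big|\le2\sqrt{\omega_k}.$$
By (14) and (15), $m\int(\zeta^{(k)})^2\,\mathbb E_Q\|C_s\|^2ds\le1$. For $s\ge s_k$ we also have $C_{s_k}=\mathbb E_Q[C_s\mid\mathcal F_{s_k}]+\operatorname{Cov}_Q(z_s\mid\mathcal F_{s_k})$. Averaging over $s\in[s_k,s_k+b]$ gives
$$\mathbb E_Q\|C_{s_k}\|\le\frac1{\zeta^{(k)}(s_k)\sqrt{mb}}+\omega_k .$$
Letting $k\to\infty$ and then $b\to0$ shows that $\|z_{s_k}\|^2\to p(t)$ and $\|C_{s_k}\|\to0$ in $L^1$.

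Two conditionally independent samples given $\mathcal F_s$ have an inner product with conditional mean $\|z_s\|^2$. Its conditional variance is $\|C_s\|^2+2z_s^TC_sz_s\le3\|C_s\|$. The measure $\nu$ has no atoms, so $\nu$-almost every $t$ is a continuity point of $p$ in $(0,t_*)$. By (R2) and (R3),
$$\mathbb E\big\langle|\langle x,x'\rangle-p_k(t_{\ell\wedge\ell'})|\big\rangle_*\to0.\tag{19}$$
Likewise, the law $\lambda_k$ of $p_k(t_{\ell\wedge\ell'})$ converges to $p_\#\nu$.

*The effect of one row.* Independently of the weights, let $(y_\ell)$ be centered Gaussian with covariance $p_k(t_{\ell\wedge\ell'})$. Compare
$$\langle e^{-\beta\langle g,x\rangle^2/2}\rangle_*\qquad\text{and}\qquad\sum_\ell v_\ell\,\mathbb E_{g'}e^{-\beta(y_\ell+\sqrt{1-p_k(L)}\,g')^2/2},$$
where $g'$ is standard normal.

Their $n$th moments are expectations of $\det(I+\beta\Sigma)^{-1/2}$ for $n\times n$ covariance matrices $\Sigma$ with unit diagonal. The off-diagonal entries are $\langle x^i,x^j\rangle$ and $p_k(t_{\ell^i\wedge\ell^j})$, respectively. By (R2) and (19), the moments differ by $o(1)$. Both variables lie in $(0,1]$, and their logarithms are bounded in $L^2$, as for (17). Their expected logarithms therefore differ by $o(1)$.

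By (R1), the second expected logarithm equals $\psi(0,0)$, where
$$\partial_q\psi+\tfrac12\partial_y^2\psi+\tfrac12\lambda_k([0,q])(\partial_y\psi)^2=0,\qquad\psi(1,y)=-\beta y^2/2 .$$
The solution is
$$\psi(q,y)=-\frac{y^2}{2\Lambda_{\lambda_k}(q)}-\frac12\int_q^1\frac{ds}{\Lambda_{\lambda_k}(s)}.$$
Thus $\Delta_k(\zeta^{(k)})=-H(\lambda_k)+o(1)\to-H(p_\#\nu)$. ∎
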